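\documentclass[letterpaper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\expec}[1]{\mathbb{E}\left(#1\right)}
\newcommand{\prob}[1]{\mathbb{P}\left(#1\right)}

\begin{document}

\title{Repetition-free common subsequences of random sequences:\\
a short proof of the Fernandes--Kiwi theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A common subsequence of two sequences is repetition-free if its symbols are
pairwise distinct. Let $R_n$ be the largest length of such a subsequence for
two independent, uniformly random sequences of length $n$ over $k$ symbols.
Fernandes and Kiwi (2013) estimated the mean of $R_n$ in three regimes, with
$k$ and $n/\sqrt{k}$ tending to infinity. We give a short proof of their
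theorem. It uses no urn models, no large deviation estimates, and no results on
ordinary longest common subsequences. Beyond elementary probability, it needs
only the classical fact that the longest increasing subsequence of a random
permutation of $d$ elements has mean $(2+o(1))\sqrt{d}$. As by-products, with
the help of Talagrand's inequality, we recover their lower tail bounds and
improve their lower bound on the mean in the intermediate regime.
\end{abstract}

\section{Introduction}\label{sec:intro}

Duplicated genes complicate the comparison of genomes. In Sankoff's exemplar
model~\cite{Sankoff99}, each gene family is therefore represented by just one
of its members. Adi et al.~\cite{Adi10} applied this idea to the Longest Common
Subsequence (LCS) measure of similarity. They call a common subsequence of $x$
and $y$ \emph{repetition-free} if no symbol occurs in it twice. A longest one
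is a \emph{repetition-free LCS}, and we write $R(x,y)$ for its length.

To interpret a value of $R(x,y)$, one needs to know what to expect from
unrelated sequences. So let $R_n=R(x,y)$, where $x$ and $y$ are independent and
uniformly distributed sequences of length $n$ over $[k]=\{1,\ldots,k\}$. All
asymptotic statements refer to a sequence of pairs $(n,k)$ with $n\to\infty$.
Our purpose is to give a short proof of the following result.

\begin{theorem}[Fernandes and Kiwi~\cite{FK}]\label{th:main}
Let $\rho>0$ and $\xi>0$ be fixed.
\begin{itemize}
\item If $n=\omega(\sqrt{k})$ and $n=o(k\sqrt{k})$, then
  $\displaystyle\lim_{n\to\infty}\frac{\expec{R_n}}{n/\sqrt{k}}=2$.
\item If $n\sim\frac12\rho k\sqrt{k}$, then
  $\displaystyle\liminf_{n\to\infty}\frac{\expec{R_n}}{k}\geq 1-e^{-\rho}$.
\item If $n\sim(\frac12+\xi)k\sqrt{k}\ln k$, then
  $\displaystyle\lim_{n\to\infty}\frac{\expec{R_n}}{k}=1$.
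\end{itemize}
\end{theorem}

In~\cite{FK}, the condition $n=\omega(\sqrt{k})$ is not part of the displayed
statement, but is a standing assumption made at the start of Section~5. The
first conclusion is false without it, as we check at the end of
Section~\ref{sec:upper}.

The only earlier proof we know of is the original one. For the lower bounds, it
cuts $x$ and $y$ into segments and applies to each pair of segments a tail
bound adapted from Kiwi, Loebl, and Matou\v{s}ek~\cite{KLM}. It then takes a
union bound over the possible contributions of the segments and controls the
overlap between their symbols by comparing two urn models. Each regime requires
its own occupancy estimate and its own choice of parameters. The upper bound in
the first regime is taken from the main theorem of~\cite{KLM} on the ordinary
LCS, which is proved by enumerating block partitions of matchings and bounding
the probability of each type.

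We replace all of this, including the results imported from~\cite{KLM}, by a
second moment computation and two observations.
\begin{itemize}
\item The expected fraction of the alphabet that a repetition-free LCS
  \emph{misses} is submultiplicative in $n$. This yields the three lower bounds
  at once.
\item If $y$ is generated by one Poisson process per symbol, then giving each
  position of $x$ a process of its own can only increase the expected length.
  This turns the upper bound into a statement about random permutations.
\end{itemize}

Several ingredients are borrowed. Concatenating the solutions of segments,
discarding repeated symbols, and exploiting the symmetry of the alphabet are
ideas of~\cite{FK}. The reduction of short sequences to permutations is
from~\cite{KLM}, and the device of keeping one occurrence of each common symbol
also appears in Aspnes's notes~\cite{Aspnes}. The Poisson model of a random
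permutation is Hammersley's~\cite{Hammersley}. Our second observation is proved
by a step-by-step replacement in the style of McDiarmid~\cite{McDiarmid}, a
method that Ferber and Krivelevich~\cite{FeKr} applied to rainbow subgraphs.

We also record two by-products, neither of which is used in the proof of
Theorem~\ref{th:main}. First, the lower tail bounds of~\cite{FK}, from which
the bounds on the mean were originally derived, can instead be deduced from
them. Second, the bound $1-e^{-\rho}$ can be raised to $\rho-\rho^2/4$ for
$\rho\leq2$, and to $1$ for $\rho\geq2$. In particular, $\expec{R_n}/k\to1$
already when $n\sim k\sqrt{k}$.

\medskip\noindent
\textbf{Organization: }
Section~\ref{sec:lis} states the classical result we rely on and applies it to
short sequences. Section~\ref{sec:lower} proves the lower bound.
Section~\ref{sec:upper} proves the upper bound and completes the proof of
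Theorem~\ref{th:main}. The by-products are in Section~\ref{sec:tails}.

\section{Background on increasing subsequences}\label{sec:lis}

Let $\ell(d)$ be the expected length of a longest increasing subsequence of a
uniformly random permutation of $d$ elements, with $\ell(0)=0$. Equivalently,
$\ell(d)$ is the expected length of an LCS of two independent uniform orderings
of a $d$-element set.

\begin{theorem}[Logan and Shepp~\cite{LS}, Vershik and Kerov~\cite{VK}]
\label{th:ulam}
$\ell(d)/\sqrt{d}\to2$ as $d\to\infty$.
\end{theorem}

This is the source of the constant $2$ in Theorem~\ref{th:main}. The original
proof also depends on it, through the finer estimates of Baik, Deift, and
Johansson~\cite{BDJ} used in~\cite{KLM}. We first apply it to sequences that
are short compared with the size of the alphabet.

\begin{lemma}\label{lem:short}
If $m=\omega(\sqrt{k})$ and $m=o(k)$, then
$\expec{R_m}\geq(2-o(1))\,m/\sqrt{k}$.
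\end{lemma}

\begin{proof}
Let $x$ and $y$ have length $m$, let $X$ and $Y$ be their sets of symbols, and
put $D=X\cap Y$. List $D$ in order of first occurrence in $x$, and again in
order of first occurrence in $y$. Given $X$ and $Y$, the sequences $x$ and $y$
are independent, and the law of each is invariant under permuting the symbols
of $D$. So the two lists are independent uniform orderings of $D$. Any common
subsequence of the lists is a repetition-free common subsequence of $x$ and
$y$. Hence
\[
\expec{R_m}\geq\expec{\ell(|D|)}.
\]
A given symbol lies in $X$ with probability $p=1-(1-1/k)^m\sim m/k$. Two given
symbols both lie in $X$ with probability $1-2(1-1/k)^m+(1-2/k)^m\leq p^2$. Thus
$|D|$ is a sum of $k$ indicators with mean $p^2$ and nonpositive covariances,
and
\[
\operatorname{Var}(|D|)\leq\expec{|D|}=kp^2\sim m^2/k\to\infty.
\]
By Chebyshev's inequality, $|D|\geq(1-o(1))m^2/k$ with probability $1-o(1)$.
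Now apply Theorem~\ref{th:ulam}.
\end{proof}

\section{Symbols missed by repetition-free LCSs}\label{sec:lower}

To pass from short sequences to long ones, we concatenate the solutions of
consecutive segments. There is no need to study how these solutions overlap. It
suffices to compute the probability that one fixed symbol is missed by all of
them.

\begin{lemma}\label{lem:product}
If $b$ and $m$ are positive integers with $bm\leq n$, then
\[
1-\frac{\expec{R_n}}{k}\ \leq\ \left(1-\frac{\expec{R_m}}{k}\right)^{b}.
\]
\end{lemma}

\begin{proof}
Take $b$ consecutive disjoint segments of length $m$ in each of $x$ and $y$.
Independently for each $i\in[b]$, choose uniformly at random a repetition-free
LCS of the two $i$th segments, and let $S_i$ be its set of symbols.
Concatenating the chosen subsequences and keeping one occurrence of each symbol
shows that $R_n\geq|S_1\cup\cdots\cup S_b|$.

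By symmetry, all symbols have the same probability of lying in $S_i$, so this
probability is $\expec{|S_i|}/k=\expec{R_m}/k$. The $S_i$ are independent, so
each symbol lies outside their union with probability $(1-\expec{R_m}/k)^b$.
Sum over the $k$ symbols.
\end{proof}

The two lemmas combine into one bound that covers all three regimes.

\begin{theorem}\label{th:lower}
If $k\to\infty$ and $n=\omega(\sqrt{k})$, then
\[
1-\frac{\expec{R_n}}{k}\ \leq\ \exp\left(-(2-o(1))\frac{n}{k\sqrt{k}}\right).
\]
\end{theorem}

\begin{proof}
Let $m$ be the geometric mean of $\sqrt{k}$ and $\min\{n,k\}$, rounded down.
Then $m=\omega(\sqrt{k})$, $m=o(k)$, and $b=\lfloor n/m\rfloor\sim n/m$. By
Lemma~\ref{lem:product}, the left-hand side is at most
$\exp(-b\,\expec{R_m}/k)$. By Lemma~\ref{lem:short},
$b\,\expec{R_m}\geq(2-o(1))n/\sqrt{k}$.
\end{proof}

\section{Separating repeated symbols}\label{sec:upper}

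For the upper bound, we let the symbols of the second sequence arrive in
continuous time. Put $t=n+n^{2/3}$, and let $\Pi_1,\Pi_2,\ldots$ be independent
Poisson processes of rate $1/k$ on $[0,t]$. Think of $\Pi_a$ as the set of
arrival times of the symbol $a$. The symbols $a>k$ are spares.

Let $w=(w_1,\ldots,w_n)$ be a sequence of positive integers. A \emph{$w$-chain}
is a list of pairs $(i,s)$ with $i\in[n]$ and $s\in\Pi_{w_i}$ that is strictly
increasing in both coordinates and whose symbols $w_i$ are distinct. Let $F(w)$
be the largest length of a $w$-chain. The next lemma says that $w$ does best
when it has no repeated symbols.

\begin{lemma}\label{lem:split}
For every fixed $w$, we have $\expec{F(w)}\leq\expec{F(1,2,\ldots,n)}$.
\end{lemma}

\begin{proof}
Suppose that the symbol $a$ is repeated in $w$, and let $I$ be the set of its
positions. Form $w'$ by writing in these positions distinct symbols that do not
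occur in $w$. We show that
\begin{equation}\label{eq:split}
\prob{F(w')<r}\leq\prob{F(w)<r}\qquad\text{for every integer }r\geq1.
\end{equation}
This suffices, since finitely many such steps lead to a sequence of $n$
distinct symbols, and for such a sequence $F$ has the same law as
$F(1,2,\ldots,n)$.

Condition on the processes $\Pi_{w_j}$ with $j\notin I$. They determine the
chains that use no position of $I$, and these chains are the same for $w$ and
$w'$. If one of them has length $r$, then both events in~\eqref{eq:split} are
impossible. Otherwise, for $i\in I$, let $T_i$ be the set of $s\in[0,t]$ such
that $(i,s)$ can be inserted into one of these chains of length $r-1$ keeping
both coordinates strictly increasing. Each $T_i$ is a finite union of intervals
and is fixed by the conditioning.

A $w$-chain uses at most one position of $I$. Therefore $F(w)<r$ if and only if
$\Pi_a$ misses $\bigcup_{i\in I}T_i$. On the other hand, $F(w')<r$ requires
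that $\Pi_{w'_i}$ miss $T_i$ for every $i\in I$. Writing $|\cdot|$ for Lebesgue
measure, the conditional probabilities thus satisfy
\[
\prob{F(w')<r}\ \leq\ \exp\Big(-\frac1k\sum_{i\in I}|T_i|\Big)
\ \leq\ \exp\Big(-\frac1k\Big|\bigcup_{i\in I}T_i\Big|\Big)
\ =\ \prob{F(w)<r}.
\]
Averaging over the conditioning gives~\eqref{eq:split}.
\end{proof}

It remains to interpret the two sides of this lemma.

\begin{theorem}\label{th:upper}
If $n=\omega(\sqrt{k})$, then $\expec{R_n}\leq(2+o(1))\,n/\sqrt{k}$.
\end{theorem}

\begin{proof}
Record the symbols of the points of $\Pi_1,\ldots,\Pi_k$ in order of arrival.
The resulting sequence $z$ has a Poisson length $N$ of mean $t$, and given $N$
it is uniform on $[k]^N$. By Chebyshev's inequality, $\prob{N\geq n}\to1$. Let
$x$ be uniform on $[k]^n$ and independent of the processes. Then $F(x)=R(x,z)$.
Using only the first $n$ symbols of $z$, we get
$\expec{F(x)}\geq\prob{N\geq n}\expec{R_n}$.

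Next, move each pair $(i,s)$ with $i\in[n]$ and $s\in\Pi_i$ to the left by an
independent uniform amount in $(0,1)$. This produces a Poisson process of
intensity $1/k$ on $[0,n]\times[0,t]$, in which every $(1,2,\ldots,n)$-chain is
still increasing. Given their number $Z$, the points are independent and
uniform in the rectangle, so their relative order is a uniform permutation.
With Lemma~\ref{lem:split}, this gives
\begin{equation}\label{eq:upper}
\prob{N\geq n}\expec{R_n}\ \leq\ \expec{F(x)}\ \leq\ \expec{F(1,2,\ldots,n)}
\ \leq\ \expec{\ell(Z)}.
\end{equation}
By Theorem~\ref{th:ulam}, for each $\epsilon>0$ there is a constant $C$ with
$\ell(d)\leq(2+\epsilon)\sqrt{d}+C$ for all $d$. Since $\expec{Z}=nt/k$,
Jensen's inequality yields $\expec{\ell(Z)}\leq(2+\epsilon)\sqrt{nt/k}+C$.
Finally, $\sqrt{nt/k}\sim n/\sqrt{k}\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
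In each regime, $k\to\infty$ and $n=\omega(\sqrt{k})$. Put
$\rho_n=2n/(k\sqrt{k})$. By Theorems~\ref{th:lower} and~\ref{th:upper},
\[
1-e^{-(1-o(1))\rho_n}\ \leq\ \frac{\expec{R_n}}{k}\ \leq\ (1+o(1))\rho_n.
\]
In the first regime $\rho_n\to0$, so both bounds are asymptotic to $\rho_n$ and
$\expec{R_n}\sim2n/\sqrt{k}$. In the second, the lower bound tends to
$1-e^{-\rho}$. In the third, it tends to $1$, and $R_n\leq k$ always holds.
\end{proof}

\noindent\emph{Remark.}
The condition $n=\omega(\sqrt{k})$ in the first regime cannot be weakened.
Suppose that $n/\sqrt{k}\to c<\infty$ along a subsequence. If $c=0$, then
$\expec{R_n}\leq n^2/k=o(n/\sqrt{k})$, by counting the pairs $(i,j)$ with
$x_i=y_j$. If $c>0$, combine~\eqref{eq:upper} with the bound
$\ell(d)\leq2\sqrt{d}$, valid for all $d$~\cite{Pilpel}. The upper limit of
$\expec{R_n}$ is then at most $2\,\mathbb{E}(\sqrt{W})<2c$, where $W$ is
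Poisson with mean $c^2$.

\section{Tail bounds and a sharper intermediate regime}\label{sec:tails}

The proof of Theorem~\ref{th:main} is complete, and we turn to the by-products.
We use Talagrand's inequality~\cite[Theorem~2.29]{JLR}, as is done
in~\cite{KLM} for the ordinary LCS. Let $V$ be an integer-valued function of
finitely many independent variables that changes by at most $1$ when one
variable is changed. Suppose that, for each integer $r\geq1$, whenever
$V\geq r$ there are at most $2r$ variables whose values force $V\geq r$. The
inequality states that
\begin{equation}\label{eq:tal}
\prob{V\leq r-s}\prob{V\geq r}\leq e^{-s^2/(8r)}
\qquad\text{for all integers }r\geq1\text{ and all }s\geq0.
\end{equation}
Both hypotheses hold for $V=R_n$ as a function of the $2n$ symbols of $x$ and
$y$. The next result implies the three lower tail bounds
of~\cite[Section~5]{FK}.

\begin{corollary}\label{cor:tails}
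Let $\nu=2n/\sqrt{k}$ in the first regime of Theorem~\ref{th:main}, and
$\nu=k(1-e^{-\rho})$ in the second. In both cases, for fixed $0<\eta\leq1$ and
all sufficiently large $n$,
\[
\prob{R_n\leq(1-\eta)\nu}\leq2e^{-\eta^2\nu/9}.
\]
In the third regime, $\prob{R_n\neq k}\leq k^{-2\xi+o(1)}$.
\end{corollary}

\begin{proof}
In the third regime, Markov's inequality and Theorem~\ref{th:lower} give
\[
\prob{R_n\neq k}\leq\expec{k-R_n}\leq ke^{-(1+2\xi-o(1))\ln k}.
\]
In the other two, let $M$ be an integer median of $R_n$. Taking $r=M+j$ and
$s=j$ in~\eqref{eq:tal} gives $\prob{R_n\geq M+j}\leq2e^{-j^2/(8(M+j))}$.
Summing over $j\geq1$, we get $\expec{R_n}\leq M+O(\sqrt{M}+1)$. Since
$\nu\to\infty$, Theorem~\ref{th:main} implies $M\geq(1-o(1))\nu$. Now
apply~\eqref{eq:tal} with $r=M$ and $s=M-(1-\eta)\nu\geq(\eta-o(1))M$. For this
choice, $s^2/(8M)\geq(1-o(1))\eta^2\nu/8$.
\end{proof}

The construction in Lemma~\ref{lem:product} lets later segments select symbols
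that have already been used. Erasing those symbols in advance gives a better
bound. Note that $\max\{0,1-\rho/2\}^2<e^{-\rho}$ for all $\rho>0$.

\begin{proposition}\label{prop:better}
If $n\sim\frac12\rho k\sqrt{k}$ for a fixed $\rho>0$, then
\[
\liminf_{n\to\infty}\frac{\expec{R_n}}{k}\ \geq\ 1-\max\{0,1-\rho/2\}^2.
\]
\end{proposition}

\begin{proof}
Fix an integer $q\geq1$ and put $\tau=\rho/(2q)$. Take $q$ consecutive disjoint
segments of length $\lfloor n/q\rfloor\sim\tau k\sqrt{k}$ in each of $x$ and
$y$. Define positive constants $v_0=1$ and $v_{j+1}=v_je^{-\tau/v_j}$. We claim
that for each $j\leq q$ there is a nonrandom integer $u_j\leq k$ with
$u_j\sim v_j^2k$ such that, with probability $1-o(1)$, the first $j$ pairs of
segments yield a repetition-free common subsequence missing at most $u_j$
symbols.

For $j=0$, take $u_0=k$. For the inductive step, condition on an outcome of the
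first $j$ pairs for which such a subsequence exists. Shorten it so that the set
$U$ of missed symbols has size exactly $u_j$, and erase all symbols outside $U$
from the next pair of segments. Given their lengths, the two remaining
sequences are independent and uniform over $U$. The lengths are binomial, so
with probability $1-o(1)$ both are at least some nonrandom integer
\[
n'\sim\tau\sqrt{k}\,u_j\sim(\tau/v_j)\,u_j\sqrt{u_j}.
\]
Their prefixes of length $n'$ are in the second regime, with alphabet $U$ and
parameter $2\tau/v_j$. By Corollary~\ref{cor:tails}, with probability $1-o(1)$
these prefixes have a repetition-free common subsequence missing at most
$(e^{-2\tau/v_j}+o(1))u_j\sim v_{j+1}^2k$ symbols of $U$. Appending it proves
the claim.

It follows that $\liminf\expec{R_n}/k\geq1-v_q^2$. Fix $\delta>0$. Whenever
$v_j\geq\delta$,
\[
v_{j+1}\leq\frac{v_j}{1+\tau/v_j}=v_j-\frac{\tau v_j}{v_j+\tau}
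\leq v_j-\frac{\tau\delta}{\delta+\tau}.
\]
As the $v_j$ decrease, we obtain
$v_q\leq\max\{\delta,\,1-\frac{\rho}{2}\cdot\frac{\delta}{\delta+\tau}\}$. Let
$q\to\infty$, so that $\tau\to0$, and then let $\delta\to0$.
\end{proof}

\end{document}
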